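# Spurious Common Patterns: Statistical and Algorithmic Limits of Row Matching between High-dimensional Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variables of two datasets are unpaired, common and distinctive pattern analysis (CDPA) permutes the rows of one $p\times r$ coefficient matrix to bring its column space close to that of the other. We determine, at every rank, how much common pattern this step creates from two independent Gaussian matrices. The spurious pattern is negligible only when $r\gg\log p$. A second transition occurs at $r\asymp\sqrt{p\log p}$. Below this rank, one linear assignment is asymptotically optimal. At this rank, for a wide class of functions of the principal angles, the optimum is that of $p!$ independent Gaussian matrices. Stable algorithms, however, cannot exceed the value of a matrix Brownian motion steered at unit speed, and a polynomial-time algorithm attains that value. For the criterion used by CDPA, both values are explicit and there is a strict gap between them.

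## 1 Introduction

Decomposition methods such as D-CCA [17] separate the latent factors shared by two datasets from those specific to each. The CDPA method of Shu and Qu [16] also extracts a common pattern from the two coefficient matrices of the shared factors. If the variables are unpaired, it first chooses the row permutation that maximizes the sum of squared cosines of the principal angles between the two column spaces. The common pattern is computed from these optimized angles. The consistency theory for that pattern takes the permutation as given, and in practice the permutation comes from a graph matching heuristic [12]. Since the search is over $p!$ permutations, small angles need not indicate any relation between the matrices.

Most theory for such matching problems concerns a planted correspondence. For Gaussian point clouds under an unknown rotation, recovery thresholds and algorithms are given in [10, 15, 19]. Without a planted correspondence, the size of the objective at a random permutation is elementary and is used in unpaired canonical correlation analysis [2]. Its maximum is a random quadratic assignment problem whose two matrices have low rank.

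The closest earlier result that we know is due to Du, Gong and Huang [5]. For two independent dense Erdős–Rényi graphs, they show that the best online algorithms obtain a fraction $\sqrt{8/9}$ of the optimal gain in edge overlap. There the edges are independent and the objective is a sum over edges. Here the entries of the two projection matrices are strongly dependent, and most distances between subspaces are not quadratic in the permutation.

We answer three questions about independent coefficient matrices.

(i) *How much common pattern does row matching create?* We find the optimum to first order at every rank. For low ranks, the common basis vectors of CDPA have mean squared length $1-p^{-1/r}+o_P(1)$, the value for identical subspaces being one.

(ii) *Which principal angles can be produced?* At the critical rank $r\asymp\sqrt{p\log p}$, we characterize all limiting distributions of the angles that some permutation achieves.

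(iii) *What can an algorithm find?* At the critical rank, we bound all stable algorithms by the value of a stochastic control problem and give a polynomial-time algorithm that attains it. The result covers general Lipschitz spectral statistics. For the CDPA criterion it gives a strict gap throughout the critical window, with the constant $\sqrt{8/9}$ appearing at one end.

Several ideas come from earlier work. The use of correlated copies of the input to constrain stable algorithms is the branching overlap gap method of Huang and Sellke [9]; see also [7]. Algorithmic thresholds described by a speed limit or a control problem appear in [1, 6, 13], and in work of Huang, Sellke and Sun on the random perceptron. Boosting a weak second moment bound by concentration goes back to Frieze [4]. Our main new tool is a transport inequality for adaptively chosen matchings (Lemma 2). It writes the contribution of a matching as Gaussian noise plus a drift limited by the entropy of the matching, and it yields both the algorithmic guarantee and the hardness result.

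Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Preliminaries

**Notation.** Limits are taken as $p\to\infty$, with $r=r(p)\le p$. Put
$$L=\log p,\qquad N=p\log p .$$
For a matrix $S$, let $s(S)$ be its vector of singular values in decreasing order. The spectral, Frobenius and nuclear norms are $\|S\|_2$, $\|S\|_F$ and $\|S\|_*$. For $r\times r$ matrices let $\|S\|_\circ=\|S\|_*/\sqrt r\le\|S\|_F$. Matrix-valued $o(1)$ and $o_P(1)$ terms refer to the Frobenius norm. The letter $G$ denotes an $r\times r$ matrix with independent $\mathcal N(0,1/(2N))$ entries.

### 2.1 Row matching

Let $Q_1,Q_2$ be orthonormal bases of the column spaces of the coefficient matrices $B_1,B_2\in\mathbb R^{p\times r}$. For a permutation matrix $P$, the singular values of $\Theta(P)=Q_1^\top PQ_2$ are the cosines of the principal angles $\theta_1(P),\dots,\theta_r(P)$. CDPA maximizes
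$$T(P)=\|\Theta(P)\|_F^2=\sum_{\ell=1}^r\cos^2\theta_\ell(P).$$
From the $\ell$-th pair of principal vectors $v_{1\ell},v_{2\ell}$ it forms the common basis vector
$$c_{B\ell}=\{1-\tan(\theta_\ell/2)\}\frac{v_{1\ell}+v_{2\ell}}2,\qquad \|c_{B\ell}\|^2=1-\sin\theta_\ell .$$

**Assumption 1.** The matrices $B_1$ and $B_2$ are independent. Each has i.i.d. centered Gaussian rows with a nonsingular covariance matrix.

The column spaces are then those of independent standard Gaussian matrices $X,Y\in\mathbb R^{p\times r}$, with rows $x_i^\top$ and $y_j^\top$. We take $Q_1=X(X^\top X)^{-1/2}$ and $Q_2=Y(Y^\top Y)^{-1/2}$. Algorithms may be assumed to receive $X$ and $Y$, since these can be simulated from the column spaces using independent Haar and Wishart matrices.

**Assumption 2.** $r^2/(2N)\to\alpha^2$ for some $\alpha\in(0,\infty)$.

Under Assumption 2, $\|G\|_F\to\alpha$ in probability.

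### 2.2 Criteria and algorithms

**Definition 1.** A *criterion* is a function $F=F_p:\mathbb R^{r\times r}\to\mathbb R$ that depends only on the singular values and is 1-Lipschitz for $\|\cdot\|_F$. The value of $P$ is
$$\operatorname{val}_F(P)=F\big(\Theta(P)/\sqrt{2L}\big).$$
The criterion is *diffuse* if it is also $O(1)$-Lipschitz for $\|\cdot\|_\circ$.

CDPA uses $F=\|\cdot\|_F$. Every statistic $r^{-1}\sum_\ell\phi(\sqrt r\,s_\ell)$ with a 1-Lipschitz $\phi$ is a diffuse criterion. The choice $\phi(x)=x$ gives the Procrustes criterion. It also governs the geodesic distance, because $\sum_\ell\theta_\ell^2=\pi^2r/4-\pi\sum_\ell\cos\theta_\ell+O(T(P))$.

An algorithm is a measurable map from $(X,Y,\omega)$ to permutation matrices, where $\omega$ is an independent random seed.

**Definition 2.** An algorithm is *stable* if there are $\Delta_p\to\infty$, $\eta_p\to0$ and sets $\Omega=\Omega(X,\omega)$ with $\mathbb P(Y\in\Omega)\to1$ such that the following holds. If $Y,Y'\in\Omega$ and $\|Y-Y'\|_F\le\Delta_p$, then the two outputs differ in at most $\eta_pp$ rows.

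The sequence $\Delta_p$ may grow arbitrarily slowly, and running time is unrestricted. For example, an algorithm is stable if its output is, with high probability, within $o(\sqrt p)$ of an $o(\sqrt p)$-Lipschitz function of $Y$, both in Frobenius norm.

## 3 Limits of Row Matching

Assumption 1 is in force from now on.

### 3.1 The spurious common pattern

Let $v_{\rm opt}=v_{\rm opt}(\alpha)$ be the solution in $(\alpha,\infty)$ of
$$v^2-\alpha^2-\alpha^2\log(v^2/\alpha^2)=1. \tag{1}$$

**Theorem 1.**

(i) If $r^2=o(N)$, then
$$\max_PT(P)=(1+o_P(1))\,r\,(1-p^{-2/r}).$$
The linear assignment that maximizes $\operatorname{tr}(X^\top PY)$ attains this value. Every maximizer of $T$ satisfies
$$\frac1r\sum_\ell(\sin\theta_\ell-p^{-1/r})^2=o_P(1),\qquad \frac1r\sum_\ell\|c_{B\ell}\|^2=1-p^{-1/r}+o_P(1).$$

(ii) Under Assumption 2, $\max_PT(P)=(2v_{\rm opt}^2+o_P(1))\log p$.

(iii) If $r^2/N\to\infty$, then $T(P)=(1+o_P(1))\,r^2/p$ uniformly in $P$.

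**Remark 1.** For $r=o(\log p)$, optimal row matching makes two independent column spaces look almost identical. The breast cancer analysis in [16] has $r=2$ and about a thousand variables in each dataset. At such ranks, small matched angles alone are not evidence that the coefficient matrices are related.

### 3.2 Attainable principal angles

Define
$$\operatorname{OPT}(F)=\sup\{v:\mathbb P(F(G)\ge v)\ge e^{-N}\}.$$
Since $\log p!\sim N$, the next result says that the permutations act like $p!$ independent draws of $G$.

**Theorem 2.** Suppose that Assumption 2 holds.

(i) If measurable sets $\mathcal E=\mathcal E_p$ satisfy $\mathbb P(G\in\mathcal E)\ge e^{-N-o(N)}$, then
$$\min_P\ \inf_{S\in\mathcal E}\big\|\Theta(P)/\sqrt{2L}-S\big\|_\circ=o_P(1).$$

(ii) If $F$ is diffuse or $F=\|\cdot\|_F$, then $\max_P\operatorname{val}_F(P)=\operatorname{OPT}(F)+o_P(1)$.

Let $\mu_P$ be the empirical distribution of the numbers $\sqrt{p/r}\cos\theta_\ell(P)$. For a probability measure $\mu$ on $[0,\infty)$ with finite second moment, put
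$$I(\mu)=\frac12\int x^2\,d\mu(x)-\frac12\iint\log|x^2-y^2|\,d\mu(x)\,d\mu(y)-\frac34 .$$

**Corollary 1.** Suppose that Assumption 2 holds. If $I(\mu)\le1/(2\alpha^2)$, there are data-dependent permutations for which $\mu_P\to\mu$ weakly in probability. Otherwise, with probability tending to one, a fixed neighborhood of $\mu$ contains no $\mu_P$.

### 3.3 Computation

For a function $\Phi$ of an $r\times r$ matrix, define
$$\mathcal H_t\Phi(S)=\mathbb E\,\Phi(S+\sqrt t\,G),\qquad \mathcal B_t\Phi(S)=\sup_{\|A\|_F\le t}\Phi(S+A).$$
Put
$$\underline a_m=(\mathcal B_{1/m}\mathcal H_{1/m})^mF(0),\qquad \overline a_m=(\mathcal H_{1/m}\mathcal B_{1/m})^mF(0),\qquad \operatorname{ALG}(F)=\sup_m\underline a_m .$$
Thus $\operatorname{ALG}(F)$ is the best expected terminal value of a matrix Brownian motion that is steered, without foresight, at speed at most one for one unit of time.

Both families of operators are monotone semigroups that preserve Lipschitz constants, and $\mathcal B_t\mathcal H_u\le\mathcal H_u\mathcal B_t$. Also $F\le\mathcal B_tF\le F+t$. Hence $\underline a_m\le\underline a_{mn}\le\overline a_{mn}\le\overline a_n\le\underline a_n+1/n$, and so
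$$\underline a_m\le\operatorname{ALG}(F)\le\overline a_m\le\underline a_m+1/m. \tag{2}$$

The following algorithm carries out the steering by its choice of matched rows.

> **Algorithm 1** (Steered row matching)
>
> **Input:** $X$, $Y$, a number of rounds $m$, and a steering rule.
>
> 1. Define $z_*$ by $\mathbb P(\mathcal N(0,1)\ge z_*)=e^{\sqrt L}/p$. Split the rows of $Y$ into $m$ nearly equal blocks. Give each row $j$ an independent uniform ordering of the rows of $X$. Set $S_0=0$.
> 2. For $b=1,\dots,m$:
>    - Obtain from $S_{b-1}$ a direction $A_b$ with $\|A_b\|_F=1$, and put $z_{ij}=x_i^\top A_by_j/\|A_b^\top x_i\|$.
>    - Each $j$ in block $b$ proposes to the first unmatched $i$ in its ordering with $z_{ij}\ge z_*$, if there is one. Each $i$ accepts its proposer of least index.
>    - Set $S_b=S_{b-1}+(p\sqrt{2L})^{-1}\sum x_iy_j^\top$, summing over the pairs just accepted.
> 3. Match the remaining rows arbitrarily.
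>
> **Output:** the resulting permutation $\widehat P$.

For the Frobenius criterion, take $A_1=I_r/\sqrt r$. For $b>1$, obtain $A_b$ by clipping the singular values of $S_{b-1}$ at $r^{-1/3}$ and normalizing.

For a diffuse criterion, take $A_b=U\operatorname{diag}(a_b)V^\top$, where $U,V$ are the singular vector matrices of $S_{b-1}$. The vectors $a_b$ are constructed in Appendix A.4. They depend on $F,p,r,m$ but not on the data, and their precomputation is not counted in the running time.

**Theorem 3.** Suppose that Assumption 2 holds and that $F$ is diffuse or $F=\|\cdot\|_F$. If $m\to\infty$ sufficiently slowly, Algorithm 1 uses $O(p^2r)$ operations and
$$\operatorname{val}_F(\widehat P)=\operatorname{ALG}(F)+o_P(1).$$
For $F=\|\cdot\|_F$ the algorithm is stable.

**Theorem 4.** Suppose that Assumption 2 holds. For every criterion $F$, the output $\widehat P$ of every stable algorithm satisfies
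$$\operatorname{val}_F(\widehat P)\le\operatorname{ALG}(F)+o_P(1).$$

For CDPA the control problem has a closed-form solution. Let $v_{\rm alg}$ be the positive solution of
$$v-\frac{\alpha^2}2\log\Big(1+\frac{2v}{\alpha^2}\Big)=1. \tag{3}$$

**Corollary 2.** Under Assumption 2, the largest value of $T$ attainable by stable algorithms is $(2v_{\rm alg}^2+o_P(1))\log p$. For every $\alpha>0$,
$$v_{\rm alg}<v_{\rm opt}.$$
Both tend to one as $\alpha\to0$. As $\alpha\to\infty$, $(v_{\rm alg}-\alpha)/(v_{\rm opt}-\alpha)\to\sqrt{8/9}$.

## 4 Discussion

Row matching has two critical ranks under independence. Up to order $\log p$, it produces a common pattern of the same size as a real one. Below order $\sqrt{p\log p}$, it can be solved to first order by a linear assignment. At order $\sqrt{p\log p}$, the optimal value is out of reach of stable algorithms. A null benchmark for a reported common pattern should therefore include the matching step and use the same algorithm as the analysis.

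The results have limits. They assume Gaussian coefficients and equal numbers of variables, although in the critical window the proofs use only a few deterministic properties of $X$. Theorem 4 concerns stable algorithms and is not a lower bound for all polynomial-time algorithms. We do not claim that the heuristic of [12], with its final rounding, is stable. For diffuse criteria we prove that $\operatorname{ALG}(F)$ is attained in polynomial time, but we prove stability of the attaining algorithm only for the Frobenius criterion.

## Appendix A: Theoretical Proofs

We use the following standard facts.

- *Gaussian concentration* [11]. If $\Phi$ is 1-Lipschitz, then $\mathbb P(\Phi(G)>\mathbb E\Phi(G)+t)\le e^{-Nt^2}$. A standard Gaussian vector is farther than $t$ from a given set of probability at least $1/2$ with probability at most $e^{-t^2/2}$.
- *Talagrand's inequality* [18]. A random matrix $\Gamma$ can be coupled with $G$ so that $\mathbb E\|\Gamma-G\|_F^2\le\operatorname{KL}(\Gamma\|G)/N$. This and the preceding fact hold in any dimension.
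- *Nelson's inequality* [14]. If $f\ge0$ and $g=\mathcal H_{1-w}f(\sqrt w\,G)$, then $\|g\|_{L^{1+\varepsilon}}\le\|f(G)\|_{L^{1+w\varepsilon}}$.
- *Mirsky's inequality.* The $\ell_2$ and $\ell_1$ norms of $s(S)-s(S')$ are at most $\|S-S'\|_F$ and $\|S-S'\|_*$, respectively.

### A.1 Auxiliary results

Assumption 2 holds in this subsection. A *matching* is a $p\times p$ zero-one matrix with at most one 1 in each row and column. We identify it with its set of cells. Doubly substochastic matrices are convex combinations of matchings. Put
$$w(\Lambda)=\frac1p\sum_{i,j}\Lambda_{ij},\qquad S(\Lambda)=S(\Lambda,Y)=\frac{X^\top\Lambda Y}{p\sqrt{2L}} .$$

Call $X$ *good* if $\|X\|_2\le2\sqrt p$, $\max_i\|x_i\|^2\le2r$, and every matching $\sigma$ satisfies
$$\frac{X^\top\sigma X-(\operatorname{tr}\sigma)I_r}p=E+R,\qquad \|E\|_2\le C\sqrt{r/p},\qquad \|R\|_F\le8\sqrt L, \tag{A1}$$
with $\|R\|_F\le8$ when $\sigma$ is diagonal. The left side of (A1) then has Frobenius norm $O(\sqrt L)$. By convexity, (A1) extends to doubly substochastic matrices.

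The matrix $X$ is good with probability tending to one. Indeed, fix $\sigma$. By the Hanson–Wright inequality and a net argument, the set of $X'$ with $\|X'\|_2\le2\sqrt p$ and $\|X'^\top\sigma X'-(\operatorname{tr}\sigma)I_r\|_2\le C\sqrt{pr}$ has probability at least $1/2$. There are at most $(p+1)^p$ matchings, of which $2^p$ are diagonal. By concentration, $X$ is with high probability within $2\sqrt N$ of all these sets, and within $2\sqrt p$ of those for diagonal $\sigma$. This gives (A1).

Fix a good $X$. For a matching of weight $w$, the norm $\|S(\sigma)\|_F$ has mean $O(\sqrt w)$ and exceeds its mean by $4\sqrt w$ with probability at most $e^{-4wN}$. There are at most $e^{2wN}$ such matchings. By a union bound and convexity, with probability tending to one,
$$\|S(\Lambda)\|_F\le C\sqrt{w(\Lambda)}\quad\text{for all doubly substochastic }\Lambda. \tag{A2}$$
Since $X^\top X/p$ and $Y^\top Y/p$ tend to the identity in spectral norm, it follows that, uniformly in $P$,
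$$\Theta(P)/\sqrt{2L}=S(P)+o_P(1)=Q_1^\top PY/\sqrt{2N}+o_P(1). \tag{A3}$$
For fixed $P$, the matrix $Q_1^\top PY/\sqrt{2N}$ has exactly the law of $G$.

In the next two lemmas, $X$ is fixed and good, and $n,k,\varepsilon$ are constants. The matrix $Y$ has $kr$ columns, and $G_i$ denotes an $r\times kr$ matrix with independent $\mathcal N(0,1/(2N))$ entries. A sequence $\sigma_1,\dots,\sigma_n$ is *admissible* if it consists of pairwise disjoint matchings with weights $w_i\ge\varepsilon$.

**Lemma 1.** To each admissible sequence one can assign $p\times r$ matrices $O_i$, depending only on $X,\sigma_1,\dots,\sigma_i$, such that $[O_1,\dots,O_n]$ has orthonormal columns and the following holds. For standard Gaussian $Y$, with probability at least $1-e^{-10N}$, all admissible sequences satisfy
$$S(\sigma_i)=\sqrt{w_i}\,\frac{O_i^\top Y}{\sqrt{2N}}+E_i+R_i,$$
where $\|E_i\|_F=O(L^{-1/2})$, $\|R_i\|_F=O(1)$ and $\operatorname{rank}R_i=O(L^2)$.

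*Proof.* Write $A\approx A'$ if $A-A'$ is the sum of a matrix of spectral norm $O(L^{-1/2})$ and a matrix of rank $O(L^2)$. This relation is preserved by sums and by multiplication with matrices of bounded spectral norm. Put $W_i=\sigma_i^\top X/\sqrt p$. The matrix $\sigma_i\sigma_j^\top$ is a matching with trace $|\sigma_i\cap\sigma_j|$. So (A1) gives $W_i^\top W_i\approx w_iI_r$, and $W_i^\top W_j\approx0$ for $i\ne j$.

Let $\widetilde W_i=(I_p-\sum_{j<i}O_jO_j^\top)W_i$. Take a polar decomposition $\widetilde W_i=O_i|\widetilde W_i|$ with $O_i$ orthogonal to the earlier $O_j$. Suppose that $O_j\approx W_j/\sqrt{w_j}$ for $j<i$. Then $\widetilde W_i\approx W_i$, and
$$|\widetilde W_i|-\sqrt{w_i}I_r=(\widetilde W_i^\top\widetilde W_i-w_iI_r)(|\widetilde W_i|+\sqrt{w_i}I_r)^{-1}\approx0 .$$
Hence $W_i\approx\sqrt{w_i}O_i$, and the low-rank part of the difference has bounded spectral norm.

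For a fixed $p\times r$ matrix $W$, we have $\|W^\top Y\|_F/\sqrt{2N}\le\|W\|_2(O(1)+t)$ except with probability $e^{-Nt^2}$. Apply this, with a large constant $t$, to both parts of $W_i-\sqrt{w_i}O_i$ for each of the at most $(p+1)^{np}$ sequences. $\square$

**Lemma 2** (Transport inequality for matchings). Let $Y$ have density at most $e^{o(p)}$ with respect to the standard Gaussian law. Let $\sigma_1,\dots,\sigma_n$ be a random admissible sequence with deterministic weights, depending on $Y$ in any way. On an extension of the probability space there are independent $G_1,\dots,G_n$ and random matrices $D_1,\dots,D_n$ such that, for every $i\le n$,
$$S(\sigma_i)=\sqrt{w_i}\,G_i+w_iD_i+o_P(1),\qquad \sum_{j\le i}w_j\big(\mathbb E\|D_j\|_F^2-1\big)\le o(1).$$

*Proof.* The terms $R_i$ of Lemma 1 need not be small. We confine them to a subspace and charge their size to the entropy of the matchings.

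Let $d=O(L^2)$ bound $\sum_i\operatorname{rank}R_i$. Let $\mathcal V$ be a $p^{-1}$-net, in spectral norm, of the rank-$d$ orthogonal projections on $\mathbb R^{kr}$, with $|\mathcal V|=e^{o(p)}$. Put $\eta=L^{-1/4}$. For a matching $\sigma$ of weight $w$, let $\Pi_\sigma$ project onto the eigenvectors of $X^\top\sigma\sigma^\top X/p$ with eigenvalue at most $w+\eta$. By the diagonal case of (A1), $I_r-\Pi_\sigma$ has rank $O(\sqrt L)$. If $\|Y\|_2\le2\sqrt p$, then $\|S(\sigma)\|_2=O(L^{-1/2})$, and therefore $\Pi_\sigma S(\sigma)=S(\sigma)+o(1)$.

For $V\in\mathcal V$ define
$$Z(\sigma,V)=\Pi_\sigma S(\sigma)V,\qquad \Xi_i(V)=\sum_{\sigma:\,w(\sigma)=w_i}\exp\frac{N\|Z(\sigma,V)\|_F^2}{w_i+2\eta}.$$
Both depend on $Y$ only through $YV$. Under the Gaussian law, $Z(\sigma,V)$ is a Gaussian vector of dimension at most $rd$ with covariance at most $(w_i+\eta)/(2N)$ times the identity. So each summand has mean at most $\{(w_i+2\eta)/\eta\}^{rd/2}=e^{o(p)}$. There are at most $2^pe^{w_iN}$ summands. By Markov's inequality, except with probability $e^{-p}$,
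$$\log\Xi_i(V)\le w_iN+O(p)\quad\text{for all }i\text{ and }V. \tag{A4}$$

Under the given law, (A4), the conclusion of Lemma 1 and $\|Y\|_2\le2\sqrt p$ all hold with probability tending to one. Off this event, take fresh $G_i$ and set $D_i=0$. We condition on the event from now on.

Choose a random $V\in\mathcal V$ with $R_i(I-V)=o(1)$ for all $i$, and put $Z_i=Z(\sigma_i,V)$. By (A4), $Z_i$ is bounded. The Gibbs variational inequality bounds the conditional Shannon entropy of $\sigma_i$:
$$\operatorname{Ent}(\sigma_i\mid V,YV)\le N\big(w_i-\mathbb E\|Z_i\|_F^2/w_i\big)+o(N).$$

Let $Y'$ be an independent standard Gaussian matrix, and put
$$\widetilde Y=Y(I-V)+Y'V,\qquad \Gamma_i=O_i^\top\widetilde Y/\sqrt{2N}.$$
By the chain rule, the conditional law of $\widetilde Y$ given $(V,YV)$ has expected divergence at most $o(p)+\log|\mathcal V|$ from the standard Gaussian law. Conditioning also on $\sigma_1,\dots,\sigma_i$ adds at most the sum of their conditional entropies. Given these matchings, the map from $\widetilde Y$ to $(\Gamma_1,\dots,\Gamma_i)$ sends the standard Gaussian law to the law of $(G_1,\dots,G_i)$. Data processing and convexity give
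$$\frac1N\operatorname{KL}(\Gamma_1,\dots,\Gamma_i\,\|\,G_1,\dots,G_i)\le\sum_{j\le i}\big(w_j-\mathbb E\|Z_j\|_F^2/w_j\big)+o(1).$$

Apply Talagrand's inequality successively to the law of $\Gamma_j$ given $\Gamma_1,\dots,\Gamma_{j-1}$. This produces independent $G_j$ such that, for every $i$, the right side above also bounds $\sum_{j\le i}\mathbb E\|\Gamma_j-G_j\|_F^2$. Define
$$w_iD_i=Z_i+\sqrt{w_i}\,(\Gamma_i-G_i)(I-V).$$
The two terms are orthogonal, which gives the stated inequality. The stated expansion follows from Lemma 1 and $\|G_iV\|_F\le\sqrt d\,\|G_i\|_2=o_P(1)$. $\square$

### A.2 Proof of Theorem 1

**Part (i), upper bound.** First let $r\le p^{1/3}$. For fixed $P$, Wilks' statistic $\Lambda_P=\prod_\ell\sin^2\theta_\ell(P)$ is distributed as a product of independent $\operatorname{Beta}((p-r-i+1)/2,\,r/2)$ variables, $i\le r$. The beta moment formula gives
$$\mathbb E\Lambda_P^{-(p/2-r)}\le(3p^{r/2})^r=e^{o(N)}.$$
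A union bound yields $\min_P\Lambda_P\ge p^{-2-o_P(1)}$. By the arithmetic–geometric mean inequality, uniformly in $P$,
$$\frac1r\sum_\ell\sin^q\theta_\ell\ge p^{-(q+o_P(1))/r},\qquad q=1,2. \tag{A5}$$
The case $q=2$ is the required bound.

If $r>p^{1/3}$, then $r(1-p^{-2/r})\sim2L$. Concentration gives $\max_P\|Q_1^\top PY\|_F\le r+\sqrt{2N}$ with high probability. The bound follows because $s_r(Y)=(1+o_P(1))\sqrt p$.

**Part (i), lower bound.** We have $\operatorname{tr}(X^\top PY)\le(1+o_P(1))\,p\sqrt{rT(P)}$ uniformly in $P$. It therefore suffices to find $P$ with
$$\operatorname{tr}(X^\top PY)\ge(1-o_P(1))\,pr\sqrt{1-p^{-2/r}}.$$
For bounded $r$, this follows from the convergence of both empirical row distributions to the same law in quadratic Wasserstein distance. By passing to subsequences, we may assume $r\to\infty$.

Fix $\varepsilon\in(0,1)$ and put $c^2=1-p^{-2(1-\varepsilon)/r}$. Join $i$ to $j$ if $x_i^\top y_j\ge c\|x_i\|\|y_j\|$. For $\sqrt{2/r}\le c<1$, the corresponding spherical cap has measure $q\ge(1-c^2)^{(r-1)/2}/(6c\sqrt r)$ [3]. So $pq\ge p^{\varepsilon/2}$ for large $p$. Each degree is binomial, and with high probability all degrees equal $(1+o(1))pq$. By König's edge-coloring theorem, the graph has a matching of size $(1-o(1))p$. Complete it arbitrarily to a permutation $P$.

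All but $o_P(p)$ rows have squared norm $(1+o(1))r$. Moreover, uniformly in $P$,
$$\sum_{(i,j)\in P}(x_i^\top y_j)^2=O_P\big(pr\min(r,L)\big)=O_P(pr^2c^2).$$
For $r\le L$ this follows from fourth moments of the row norms, and for $r>L$ from a union bound over all pairs. Thus any $o(p)$ pairs contribute $o_P(prc)$, and $\operatorname{tr}(X^\top PY)\ge(1-o_P(1))prc$. Let $\varepsilon\to0$.

At a maximizer we now have $r^{-1}\sum_\ell\sin^2\theta_\ell=p^{-2/r}+o_P(1)$. The assertions about the angles follow by expanding the square. For $r\le p^{1/3}$ use (A5) with $q=1$, and for larger $r$ use $\sin\theta\ge\sin^2\theta$.

**Part (ii).** Apply Theorem 2(ii), which is proved independently below. Since $2N\|G\|_F^2$ is chi-squared with $r^2$ degrees of freedom, Cramér's theorem shows that $\operatorname{OPT}(\|\cdot\|_F)\to v_{\rm opt}$.

**Part (iii).** For fixed $P$, $\mathbb ET(P)=r^2/p$. A 1-Lipschitz function on $SO(p)$ deviates from its mean by $t$ with probability at most $2e^{-cpt^2}$ [11]. A union bound gives $\sqrt{T(P)}=r/\sqrt p+O_P(\sqrt L)$ uniformly in $P$. $\square$

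### A.3 Proofs of Theorem 2 and Corollary 1

**Part (i).** Fix a good $X$ and a small $\varepsilon>0$. Let $d(S)$ be the $\|\cdot\|_\circ$-distance from $S$ to $\mathcal E$, and put
$$f(S)=\frac{e^{-Nd(S)/\varepsilon}}{\mathbb E\,e^{-Nd(G)/\varepsilon}}\le e^{N+o(N)}.$$
The functions $\log f$ and $\log\mathcal H_tf$ are $(N/\varepsilon)$-Lipschitz for $\|\cdot\|_\circ$. Let $\mathcal Y$ be the intersection of the events of Lemma 1 for $k=1$ and $n\le3$. The errors in that lemma are $o(1)$ in $\|\cdot\|_\circ$. On $\mathcal Y$, we may therefore replace the $S(\sigma_i)$ by independent matrices $\sqrt{w_i}G_i$ inside $f$ and $\mathcal H_tf$, at the cost of a factor $e^{o(N)}$.

Call $P$ *balanced* if every $\sigma\subset P$ of weight $w\in[\varepsilon,1-\varepsilon]$ satisfies
$$\mathcal H_{1-w}f(S(\sigma))\le e^{(w+3\varepsilon)N}.$$
Let $W_P=f(S(P))\mathbf 1\{\mathcal Y,\ P\text{ balanced}\}$. Let $W$ be the average of $W_P$ over the permutations that fix the first $\lceil\varepsilon p\rceil$ indices.

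Put $g=\mathcal H_{1-w}f(\sqrt w\,G)$, so that $\mathbb Eg=1$. Nelson's inequality gives $\mathbb Eg^{1+\varepsilon}\le e^{w\varepsilon(1+\varepsilon)N+o(N)}$. Apply the replacement to the sequence $(\sigma,P\setminus\sigma)$. The event that a given $\sigma$ violates balance contributes to $\mathbb E[f(S(P))\mathbf 1_{\mathcal Y}]$ at most
$$e^{o(N)}\,\mathbb E\big[g\,\mathbf 1\{g>e^{(w+3\varepsilon)N-o(N)}\}\big]\le e^{-2\varepsilon^2N+o(N)}.$$
There are only $2^p$ choices of $\sigma$, while $\mathbb E[f(S(P))\mathbf 1_{\mathcal Y}]\ge e^{-o(N)}$. Hence $\mathbb EW\ge e^{-o(N)}$.

Next let $\sigma=P\cap P'$ have weight $w$, which is at least $\varepsilon$. If $w\le1-\varepsilon$, the sequence $(\sigma,P\setminus\sigma,P'\setminus\sigma)$ is admissible, so
$$\mathbb EW_PW_{P'}\le e^{o(N)}\,\mathbb E\big[g^2\mathbf 1\{g\le e^{(w+3\varepsilon)N+o(N)}\}\big]\le e^{(w+3\varepsilon)N+o(N)}.$$
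If $w>1-\varepsilon$, the same final bound follows from $f\le e^{N+o(N)}$. The fraction of pairs whose intersection has weight $w$ is at most
$$1/(wp-\lceil\varepsilon p\rceil)!\le e^{-(w-\varepsilon)N+O(p)}.$$
Thus $\mathbb EW^2\le e^{4\varepsilon N+o(N)}$.

By the Paley–Zygmund inequality, $W\ge e^{-o(N)}$ with probability at least $e^{-5\varepsilon N}$. On that event, $\min_Pd(S(P))\le2\varepsilon$. This minimum is a 2-Lipschitz function of $Y/\sqrt{2N}$. By concentration it is at most $2\varepsilon+\sqrt{20\varepsilon}+o_P(1)$. Let $\varepsilon\to0$ and use (A3).

**Part (ii).** The upper bound follows from (A3) and $p!\,e^{-N}\to0$. For diffuse $F$, the lower bound is part (i) with $\mathcal E=\{F\ge\operatorname{OPT}(F)\}$.

For the Frobenius norm, intersect this set with $\{S:\|S\|_2\le3\|S\|_F/\sqrt r\}$. Its probability changes by a factor $1-o(1)$, because the direction of $G$ is independent of its norm. For $S$ in the intersection and any $S'$,
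$$\|S'\|_F\ge\langle S',S\rangle/\|S\|_F\ge\|S\|_F-3\|S'-S\|_\circ,$$
so part (i) applies again.

**Corollary 1.** The empirical singular value distribution of $\sqrt{2N/r}\,G$ satisfies a large deviation principle in the weak topology, with speed $r^2$ and good rate function $I$ [8]. Here $N/r^2\to1/(2\alpha^2)$. If $I(\mu)\le1/(2\alpha^2)$, apply part (i) to neighborhoods of $\mu$ that shrink sufficiently slowly, and use Mirsky's inequality. Otherwise, some closed neighborhood of $\mu$ has probability at most $e^{-N}$ for large $p$. A union bound and (A3) finish the proof. $\square$

### A.4 Proof of Theorem 3

Fix a good $X$ and $m\ge3$. Call a quantity *negligible* if it is $O(e^{-c\sqrt L})$ for some $c>0$, which may depend on $m$. Negligibility is preserved by taking square roots and by multiplying by powers of $L$.

**Step 1: one round.** Condition on the earlier rounds. Write $A=A_b$, and suppose that $\|A\|_2\le r^{-1/4}$. Then $\operatorname{tr}AA^\top=1$ and $\|AA^\top\|_F\le r^{-1/4}$.

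Take a maximal vertex-disjoint family of pairs $(i,i')$, allowing $i=i'$, that violate
$$|x_i^\top AA^\top x_{i'}-\mathbf 1\{i=i'\}|\le p^{-1/20}.$$
The pairs whose violations have a given sign form a matching. Taking the inner product of (A1) with $AA^\top$ shows that the family covers at most $p^{0.95}$ indices. Call the other indices *regular*. All pairs of regular indices satisfy the displayed inequality.

Let $\mathcal I$ be the set of unmatched rows of $X$, so $|\mathcal I|\ge(1-o(1))\,p(m-b+1)/m$. Put $q=e^{\sqrt L}/p$. Each $z_{ij}$ is standard normal. For distinct regular $i,i'$,
$$\mathbb P(z_{ij}\ge z_*,\ z_{i'j}\ge z_*)\le q^2\{1+O(Lp^{-1/20})\},$$
because the derivative of this probability in the correlation is the bivariate normal density at $(z_*,z_*)$.

Call $j$ *ordinary* if at least $|\mathcal I|q/2$ indices $i\in\mathcal I$ have $z_{ij}\ge z_*$. By Chebyshev's inequality, this fails with negligible probability. Since the orderings are uniform, for each $i\in\mathcal I$ and $\eta>0$,
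$$\begin{aligned}
\mathbb P(j\text{ is ordinary and proposes to }i)&\le2/|\mathcal I|,\\
\mathbb P(j\text{ is ordinary, proposes to }i,\text{ and }z_{ij}\le z_*+\eta)&\le C\eta\sqrt L/|\mathcal I|.
\end{aligned}\tag{A6}$$

Let $\sigma_b$ be the accepted matching and $w_b$ its weight. The proposals are independent. By (A6) and the bounded differences inequality,
$$0\le\frac1m-w_b+o(1)\le\frac2{m(m-b+1)}+o_P(1). \tag{A7}$$
Also $\langle A,S(\sigma_b)\rangle\ge w_b-o(1)$, because $z_*\sim\sqrt{2L}$ and all but $o(p)$ indices are regular.

The rows in block $b$ are independent of the past. Condition on $w_b$, ignoring values of conditional probability below $p^{-2}$. If $w_b$ stays bounded away from zero, apply Lemma 2 with $n=1$, replacing the rows outside the block by fresh Gaussian rows. It gives $\mathbb E\|D\|_F^2\le1+o(1)$, while the previous paragraph gives $\langle A,D\rangle\ge1-o_P(1)$. These force $D=A+o_P(1)$. If $w_b\to0$, use (A2) instead. In both cases,
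$$S_b=S_{b-1}+w_bA_b+\sqrt{w_b}\,G_b+o_P(1), \tag{A8}$$
where $G_b$ is independent of the past and of $w_b$.

By (A7), replacing every $w_b$ by $1/m$ in (A8) makes a total error of $O(m^{-1/2}\log m)+o_P(1)$. By (A2), the final completion of the matching makes an error of at most the same order.

**Step 2: diffuse criteria.** Put $\Phi_b=(\mathcal B_{1/m}\mathcal H_{1/m})^{m-b}F$. These functions are again diffuse criteria. We define deterministic vectors $\bar s_b$ recursively, starting from $\bar s_0=0$.

Let $S^*$ maximize $\mathcal H_{1/m}\Phi_b$ within distance $1/m$ of $\operatorname{diag}(\bar s_{b-1})$. The vector $m(s(S^*)-\bar s_{b-1})$ has nor m at most one. Replace its $\lceil\sqrt r\rceil$ entries of largest modulus by a common nonnegative value that makes the norm exactly one, and call the result $a_b$. Its entries have modulus at most $r^{-1/4}$, and the modification is $o(1)$ in $\|\cdot\|_\circ$. Put
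$$\bar s_b=\mathbb E\,s\big(\operatorname{diag}(\bar s_{b-1}+a_b/m)+G/\sqrt m\big).$$

Each singular value in this expression has variance at most $1/(2N)$, and $r/N\to0$. So the vector of singular values is within $o(1)$ of $\bar s_b$ in mean square. Consequently,
$$\Phi_b(\operatorname{diag}\bar s_b)=\Phi_{b-1}(\operatorname{diag}\bar s_{b-1})+o(1).$$
By (A8), Mirsky's inequality and orthogonal invariance, $\|s(S_m)-\bar s_m\|\le O(m^{-1/2}\log m)+o_P(1)$. Therefore
$$\operatorname{val}_F(\widehat P)=\underline a_m+O(m^{-1/2}\log m)+o_P(1). \tag{A9}$$

**Step 3: the Frobenius criterion.** By induction with (A8), each $S_b$ with $b\ge1$ has Frobenius norm bounded away from zero and is within $o_P(1)$ of a matrix of spectral norm $O(r^{-1/2})$. Thus Step 1 applies, and $A_{b+1}=S_b/\|S_b\|_F+o_P(1)$. It follows that
$$\|S_b\|_F^2=(\|S_{b-1}\|_F+w_b)^2+\alpha^2w_b+o_P(1).$$
With $w_b=1/m$, this recursion computes $\underline a_m$ up to $o(1)$. So (A9) holds again.

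**Step 4: stability of the Frobenius rule.** Let $\Omega$ be the event that (A2) holds and that each round has the following properties:

- the fraction of non-ordinary rows is negligible;
- no $i$ receives more than $L$ proposals from ordinary rows;
- for each dyadic $\eta\in[1/p,1]$, at most $L^3\eta p$ such proposals have $z_{ij}\le z_*+\eta$;
- all $|z_{ij}|\le L$, and for $b>1$ the clipped $S_{b-1}$ has norm at least a constant $c_m>0$.

By (A6) and Step 3, $\Omega$ has probability tending to one.

Take $Y,Y'\in\Omega$ with $\|Y-Y'\|_F\le L$. Suppose that the two matchings before round $b$ differ by a negligible weight. Clipping is the projection onto a convex set, so (A2) shows that $\|A-A'\|_F$ is negligible.

Suppose that $j$ proposes differently in the two runs. Let $i$ be the proposal that comes first in its ordering, say the one made in the first run. Then $j$ is non-ordinary in that run, or $i$ is already matched in the second run, or $z'_{ij}<z_*\le z_{ij}$. The first two cases affect a negligible fraction of rows. For the third, the ordinary proposals split into at most $L$ matchings. Over each of them, (A2) and the Cauchy–Schwarz inequality give
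$$\begin{gathered}
\sum|x_i^\top(A-A')y_j|\le Cp\sqrt L\,\|A-A'\|_F,\qquad \sum|x_i^\top A'(y_j-y_j')|\le2L\sqrt p,\\
\sum\|(A-A')^\top x_i\|\le2p\,\|A-A'\|_F .
\end{gathered}$$
So, apart from a negligible fraction of rows, $i$ is regular and $|z_{ij}-z'_{ij}|$ is negligible. The third property of $\Omega$ then bounds the third case.

A changed proposal alters at most four accepted cells. By induction, the matchings after round $m$ differ by a negligible weight. The completion involves a fraction $O(m^{-1}\log m)+o_P(1)$ of the rows, and we add this bound to $\Omega$.

Finally, let $m\to\infty$ slowly, with $m\le L$, and use (2) and (A9). The operation count is $O(p^2r+mpr^2)=O(p^2r)$. $\square$

### A.5 Proof of Theorem 4

Suppose that the conclusion fails along a subsequence. We can then fix a good $X$ and a seed for which it fails with probability bounded away from zero and $\mathbb P(Y\in\Omega)\to1$. Write $P$ for the output. We pass to further subsequences when needed.

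**Step 1: concentration.** Consider a bounded number of jointly Gaussian copies of $Y$. Take a bounded function of their outputs that is $O(1)$-Lipschitz in the fraction of changed rows. Its variance tends to zero. Otherwise, two separated level sets would have probabilities bounded below, even after all copies are restricted to $\Omega$. Gaussian concentration would put these sets at bounded distance, contradicting stability.

Realize $Y$ as the endpoint of a matrix Brownian motion with filtration $(\mathcal F_t)_{t\le1}$. The same argument, applied to the increment after time $t$, gives
$$\sup_{J\in[-1,1]^{p\times p}}\operatorname{var}\big(\langle P,J\rangle/p\mid\mathcal F_t\big)=o_P(1). \tag{A10}$$

**Step 2: the martingale of the output.** The function $\chi(t)=p^{-1}\mathbb E\|\mathbb E(P\mid\mathcal F_t)\|_F^2$ is continuous and nondecreasing, with $\chi(1)=1$. Fix $m$. For $b=0,\dots,m$, let $t_b$ be the first time at which $\chi\ge b/m$, and put $M_b=\mathbb E(P\mid\mathcal F_{t_b})$. Then $M_m=P$. We may assume that $\chi(t_b)\to\chi_b=\max(\chi_0,b/m)$.

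Let $\nu_p$ be the empirical distribution of $(M_0(c),\dots,M_m(c))$ over the cells $c\in P$. Each moment of $\nu_p$ is a conditional expectation of the fraction of cells common to $P$ and finitely many outputs whose Brownian paths branch off at the times $t_b$. By Step 1, we may assume that $\nu_p$ converges in probability to a deterministic law $\nu$, with coordinates $\xi_0,\dots,\xi_m$. Put $\mu_b=\nu(\xi_b>0)$. Then
$$\chi_b=\int\xi_b\,d\nu\le\mu_b,\qquad \mu_m=1. \tag{A11}$$
Since $\mathbb E\nu_p(\xi_{b-1}>u,\ \xi_b<u')\le u'/u$, we have $\nu(\xi_{b-1}>0,\ \xi_b=0)=0$. Set
$$\delta_b=\chi_b-\chi_{b-1},\qquad \beta_b=\mu_b-\mu_{b-1}=\nu(\xi_{b-1}=0,\ \xi_b>0).$$

Take a small $\lambda>0$ that is not an atom of any $\xi_b$. Put $\rho=\lambda+\max_b\nu(0<\xi_b<\lambda)$, which tends to zero with $\lambda$. Let $K_b$ retain the entries of $M_b$ that are at least $\lambda$.

*Claim.* For each $\varepsilon>0$, each sufficiently small $\lambda$, and every sequence of 1-Lipschitz functions $\Phi$,
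$$\mathbb P\big\{\Phi(S(K_b))>\mathcal H_{\delta_b}\mathcal B_{\beta_b}\Phi(S(K_{b-1}))+\varepsilon\big\}\to0. \tag{A12}$$

We prove this in Steps 3 and 4, writing $\delta=\delta_b$, $\beta=\beta_b$ and $t=t_{b-1}$.

**Step 3: old and new cells.** Let $\lambda_p\to0$ sufficiently slowly. Call a cell *old* if $M_{b-1}(c)\ge\lambda$. Call it *new* if $M_{b-1}(c)<\lambda_p$ and $M_b(c)\ge\lambda$. Let $K'$ be $M_b$ restricted to the old and new cells.

The mass of $M_b$ on an $\mathcal F_{t_b}$-measurable set of cells is the conditional expectation of the mass of $P$ on that set. The convergence of $\nu_p$ therefore gives the following, up to $o_P(1)$:

- the entrywise absolute value of $K_b-K'$ has weight at most $2\rho$;
- the new part of $K'$ has weight at most $\beta$;
- $\|M_b-M_{b-1}\|_F^2/p=\delta$.

Since $\|M_b-K_b\|_F^2\le\lambda p$, we also have $\|K'-K_{b-1}\|_F/\sqrt p=\sqrt\delta+O(\sqrt\rho)+o_P(1)$.

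Suppose that the probability in (A12) is at least $c_0>0$. Generate $k$ conditionally independent continuations of the Brownian motion after time $t$, indexed by $a=1,\dots,k$. The constants are chosen in this order: $\lambda$ small, then $k$ large, then a mesh size $\zeta$ small.

The endpoints can be written as
$$Y^a=\sqrt t\,Y_0+\sqrt{1-t}\,Y_a=\mathbf YC_a,$$
where $\mathbf Y=[Y_0,\dots,Y_k]$ is standard Gaussian and $C_a$ has orthonormal columns. By Jensen's inequality, the event in (A12) occurs for all $k$ continuations with probability at least $c_0^k$.

The expected number of cells that are new for two given continuations is at most $p\lambda_p/\lambda^2=o(p)$. By (A10), the matrix $K_{b-1}$ and the old parts of the $k$ matrices $M_b^a-M_{b-1}$ have pairwise inner products $o_P(p)$. Intersect the event of probability $c_0^k$ with all the estimates of this step, and with (A2) for $Y_0$ and each $Y^a$.

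Discard the cells that are new for more than one continuation. On the other old and new cells, round the entries down to multiples of $\zeta$. Group the old cells by their rounded values in $M_{b-1},M_b^1,\dots,M_b^k$. Group the new cells by their continuation and rounded value. Each group has at most $1/\lambda$ cells in any row or column, so it splits into at most $1/\lambda$ matchings.

We obtain a bounded number of disjoint matchings $\sigma_i$. List the old ones first, and then the new ones in decreasing order of their rounded values $e_i\in[0,1]$. Condition further on the most likely vector of sizes. The resulting law of $\mathbf Y$ has density $p^{O(1)}$. Matchings whose weights tend to zero can be dropped, by (A2). Lemma 2 now gives
$$S(\sigma_i,\mathbf Y)=\sqrt{w_i}\,G_i+w_iD_i+o_P(1).$$

The old matchings have total weight at most $1/\lambda$. Hence $\sum_{\rm old}w_i\mathbb E\|D_i\|_F^2\le1/\lambda+o(1)$. For the same reason, every initial sum of $w_i(\mathbb E\|D_i\|_F^2-1)$ over the new matchings is at most $1/\lambda+o(1)$. Put
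$$D^a=\sum_{i\text{ new for }a}e_iw_iD_iC_a .$$
The inequality $x\le1+(x^2-1)/2$ and summation by parts give
$$\sum_{a=1}^k\mathbb E\|D^a\|_F\le\sum_{\rm new}e_iw_i+\frac1\lambda+o(1)\le k\beta+\frac1\lambda+o(1). \tag{A13}$$

**Step 4: the contradiction.** Let $h_i$ and $u_i^a$ be the values on $\sigma_i$ of $K_{b-1}$ and of $K'^a-K_{b-1}$, after rounding. The $k+1$ deterministic vectors $(h_i\sqrt{w_i})_i$ and $(u_i^a\sqrt{w_i})_i$ have bounded norms and pairwise inner products $O(\zeta/\lambda)+o(1)$. The last $k$ of them have norm $\sqrt\delta+O(\sqrt\rho)$. This has two consequences.

First, append extra independent $G_i$ if needed. We can perturb these vectors by $O(\sqrt\rho)$ so that they are exactly orthogonal and the last $k$ have norm $\sqrt\delta$. The corresponding linear combinations of the $G_i$ are then independent. Let $\widetilde G^a$ be the $a$-th $r\times r$ block of the combination for $h$. Let $\sqrt\delta\,G^a$ be the combination for $u^a$, multiplied by $C_a$. The $2k$ matrices $\widetilde G^a,G^a$ are independent, and each $G^a$ has the law of $G$.

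Second, the Gram matrix of the old parts of these vectors has bounded spectral norm. Writing $(\cdot)^{(a)}$ for the $a$-th block,
$$\sum_{a=1}^k\mathbb E\Big\|\sum_{\rm old}u_i^aw_iD_i\Big\|_F^2+\sum_{a=1}^k\mathbb E\Big\|\Big(\sum_{\rm old}h_iw_iD_i\Big)^{(a)}\Big\|_F^2=O(1/\lambda).$$
So the expected number of $a$ for which either norm exceeds $\varepsilon/100$ is bounded independently of $k$.

By (A2), $S(K_{b-1},Y_0)$ lies in a ball of constant radius in dimension $r^2=O(N)$. Approximate it by a point $Z$ of an $\varepsilon/100$-net of size $e^{C_\varepsilon N}$, and put $U^a=\sqrt t\,Z+\sqrt{1-t}\,\widetilde G^a$. For a fixed net point, the events
$$\mathcal B_\beta\Phi(U^a+\sqrt\delta\,G^a)>\mathcal H_\delta\mathcal B_\beta\Phi(U^a)+\varepsilon/10 \tag{A14}$$
are independent over $a$. Each has probability at most $e^{-\varepsilon^2N/100}$. A union bound over the net shows that, with high probability, the number of such $a$ is also bounded independently of $k$.

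Consider any other $a$. The errors from truncation, rounding and orthogonalization are $O(\sqrt\rho)+o_P(1)$, with a constant independent of $k$. For small $\lambda$, therefore,
$$\|S(K_{b-1},Y^a)-U^a\|_F\le\frac\varepsilon{10},\qquad \|S(K_b^a,Y^a)-U^a-\sqrt\delta\,G^a-D^a\|_F\le\frac\varepsilon{10}.$$
Since (A14) fails,
$$\Phi(S(K_b^a,Y^a))\le\mathcal H_\delta\mathcal B_\beta\Phi(S(K_{b-1},Y^a))+\frac{3\varepsilon}{10}+(\|D^a\|_F-\beta)_+ .$$
We conditioned on the event in (A12), so $\|D^a\|_F\ge\beta+\varepsilon/2$. Hence
$$\sum_a\mathbb E\|D^a\|_F\ge(k-C_{\varepsilon,\lambda})(\beta+\varepsilon/2)-o(1).$$
For large $k$ this contradicts (A13), which proves the claim.

**Step 5: conclusion.** The matrix $K_0$ is deterministic. So $S(K_0)$ has the law of $\Sigma^{1/2}G$, where $\Sigma=X^\top K_0K_0^\top X/p$. Put $u=\|K_0\|_F^2/p=\chi_0+O(\lambda)+o(1)$. By (A1),
$$\mathbb E\|(\Sigma^{1/2}-\sqrt u\,I_r)G\|_F^2\le\frac r{2N}\|\Sigma-uI_r\|_*\to0 .$$
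Apply (A12) for $b=m,\dots,1$, and then apply concentration to $S(K_0)$. For small $\lambda$, with high probability,
$$F(S(P))\le\mathcal H_{\chi_0}\mathcal H_{\delta_1}\mathcal B_{\beta_1}\cdots\mathcal H_{\delta_m}\mathcal B_{\beta_m}F(0)+(m+1)\varepsilon .$$

If $b/m<\chi_0$, then $t_b=0$ and $\beta_b=0$. So this operator product equals $\mathcal H_{1/m}\mathcal B_{\beta_1}\cdots\mathcal H_{1/m}\mathcal B_{\beta_m}$. By (A11),
$$\beta_b+\dots+\beta_m=1-\mu_{b-1}\le(m-b+1)/m .$$
We can therefore turn the product into $(\mathcal H_{1/m}\mathcal B_{1/m})^m$ by increasing $\beta_1$ and moving $\mathcal B$ factors to the right. Neither operation decreases its value. By (2), with high probability,
$$F(S(P))\le\operatorname{ALG}(F)+1/m+(m+1)\varepsilon .$$
Take $m$ large and then $\varepsilon$ small. Together with (A3), this contradicts the initial supposition. $\square$

### A.6 Proof of Corollary 2

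On increasing Lipschitz functions of $v=\|S\|_F$, the operator $\mathcal B_t$ acts by $v\mapsto v+t$. The operator $\mathcal H_t$ acts asymptotically by $v\mapsto(v^2+\alpha^2t)^{1/2}$. A solution of $v'=1+\alpha^2/(2v)$ satisfies
$$\{(v(0)+t)^2+\alpha^2t\}^{1/2}\le v(t)\le\{v(0)^2+\alpha^2t\}^{1/2}+t .$$
By (2), $\operatorname{ALG}(\|\cdot\|_F)$ converges to $v(1)$ for the solution with $v(0)=0$. Integration gives $t=v-(\alpha^2/2)\log(1+2v/\alpha^2)$, so $v(1)=v_{\rm alg}$. Theorems 3 and 4 now give the first assertion.

Along this solution put
$$J(t)=\frac{v^2}t-\alpha^2-\alpha^2\log\frac{v^2}{\alpha^2t},\qquad g(t)=\frac vt-\frac{\alpha^2}v .$$
Differentiation gives $J'=1-(1-g)^2$. The expansion
$$t=\frac{v^2}{\alpha^2}-\frac{4v^3}{3\alpha^4}+O\Big(\frac{v^4}{\alpha^6}\Big)$$
shows that $J(0+)=0$ and $g(0+)=4/3$. Hence $J(1)<1$, and comparison with (1) gives $v_{\rm alg}<v_{\rm opt}$.

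The limits as $\alpha\to0$ follow directly from (1) and (3). As $\alpha\to\infty$, the same equations give $v_{\rm opt}-\alpha\to1/\sqrt2$ and $v_{\rm alg}-\alpha\to2/3$. $\square$
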